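\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Stabilization of discrete-time linear systems with multiplicative fractional noise: optimal growth rates and a half-actuation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies linear systems with $d$ states and $k$ inputs in which the state and the control are multiplied by a scalar fractional Gaussian noise with Hurst parameter $H$. A family of white noise Riccati inequalities assigns to each system a rational exponent $\nu\in[0,1]$. Let $H>1/2$ and $p>0$. If $\nu=0$, a feedback keeps the $p$th moment exponentially bounded. If $\nu>0$, the least $p$th moment at time $N$ over all adapted controls is $(N!)^{p\nu(H-1/2)}e^{O(N)}$ for initial states outside a proper subspace. For generic coefficients we find $\nu=\max\{0,1-2k/d\}$. We prove that a generic system with $k\ge2$ is $p$th moment stabilizable under sufficiently weak noise if and only if $d\le2k$, a restriction which is absent for $H\le1/2$. As an application, we characterize for $H>1/2$ the systems whose linear quadratic cost, with positive definite weights, can be made finite by exponential discounting. As $H\downarrow1/2$, the optimal mean-square growth rate tends to the worst white noise rate over all shifts of the noise mean.
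\end{abstract}

\section{Introduction}
Stabilization under multiplicative white noise is a classical subject, going back to Wonham \cite{Wonham67} and Willems and Willems \cite{WW}. In discrete time, Athans, Ku and Gershwin \cite{AKG} found the uncertainty threshold principle: the infinite horizon linear quadratic (LQ) problem is solvable only when the randomness of the coefficients is below a critical level. For vector systems this level is described by a Riccati inequality or a linear matrix inequality (LMI) \cite{Boyd,JNW}, and Ranade and Sahai \cite{RS} treat general moments of scalar systems. One basic feature of this theory is that a stabilizable deterministic system remains stabilizable under weak noise.

For fractional noise in continuous time, finite horizon problems are studied in \cite{HZ,HHS}, ergodic control with additive noise in \cite{DMP}, and the stability of linear equations in \cite{ZCY}. Han and Li \cite{HL1} introduce discrete-time control systems with multiplicative fractional noise. They derive a maximum principle and apply it to a scalar LQ problem on a finite horizon. For games and mean-field systems see \cite{HLW,MF}. On the infinite horizon, Han and Li \cite{HL2} use discount weights $e^{-\lambda n^\gamma}$ with $\gamma>1$, because exponential moment bounds are not available. Mean-square stabilizability is known for a different class of correlated noises \cite{QC}. For fractional noise, to our knowledge, it has remained open which systems can be stabilized, and even which ones can be held to exponential growth.

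We address these questions for the time-invariant, multidimensional version of the linear model of \cite{HL1}. Let $B^H$ be a scalar fractional Brownian motion with $H\in(0,1)$, that is, a centered Gaussian process with
\[
\E[B^H(t)B^H(s)]=\tfrac12\left(t^{2H}+s^{2H}-|t-s|^{2H}\right),
\]
and let $\xi_n=B^H(n+1)-B^H(n)$. The state equation is
\begin{equation}\label{state}
\begin{cases}
X_{n+1}=AX_n+Bu_n+\varepsilon(CX_n+Du_n)\xi_n,\quad n\ge0,\\
X_0=x\in\R^d,
\end{cases}
\end{equation}
where $d,k\ge1$, $\varepsilon>0$, and $u_n\in\R^k$ may be any measurable function of $\xi_0,\dots,\xi_{n-1}$. For $p>0$ we consider
\[
V_N^p(x)=\inf_u\E|X_N|^p .
\]
Our results are expressed through the \emph{frozen systems}, in which $\varepsilon\xi_n$ is replaced by $t+\varepsilon\eta_n$, with $t\in\R$ and $\eta$ a standard Gaussian white noise. Let $\rho_\varepsilon(t)$ be the optimal mean-square growth rate of the frozen system. There is a rational $\nu\in[0,1]$, independent of $\varepsilon$, with
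\begin{equation}\label{nu}
\max\{1,\rho_\varepsilon(t),\rho_\varepsilon(-t)\}\asymp t^{2\nu},\qquad t\to+\infty .
\end{equation}
We prove the following. Here \emph{generic} means outside a proper algebraic subset of the coefficient space.
\begin{enumerate}
\item For $H>1/2$, exponential moment bounds can be achieved for all $x$ if and only if $\nu=0$. If $\nu>0$, then $V_N^p(x)=(N!)^{p\nu(H-1/2)}e^{O(N)}$ for $x$ outside a proper subspace (Theorem \ref{growth}).
\item For generic $(A,B,C,D)$,
\[
\nu=\max\{0,\,1-2k/d\}.
\]
Thus, if $H>1/2$ and $d>2k$, no control keeps any moment of a generic system with $x\neq0$ bounded, however weak the noise is. If $d\le2k$ and $k\ge2$, or if $H\le1/2$, a generic system is stabilizable for small $\varepsilon$ (Theorem \ref{half}).
\item For every system, the optimal mean-square growth rate tends to $\sup_t\rho_\varepsilon(t)$ as $H\downarrow1/2$, whereas its value at $H=1/2$ is $\rho_\varepsilon(0)$ (Theorem \ref{LQ}).
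\end{enumerate}
When $\nu=0$ and $H>1/2$ is fixed, we bound the optimal exponential rate but do not compute it.

\begin{remark}
Theorems \ref{growth}--\ref{half} use only the order of magnitude of the spectral density. They hold for every centered stationary Gaussian noise of unit variance whose spectral density lies between two positive multiples of $|\omega|^{1-2H}$.
\end{remark}

The mechanism is that a long-memory noise can stay near a level $t$ for $N$ steps at a probabilistic cost of only $\exp(-O(t^2N^{2-2H}))$. The controller therefore has to cope with every frozen system up to $|t|\approx N^{H-1/2}$. There are two main difficulties. The first is to choose Lyapunov matrices for all frozen systems which stay comparable when $t$ changes by one unit, uniformly on the whole line and with arbitrarily small loss in the rate. The second is to compute $\nu$. For the first we build on gain scheduling \cite{RuSh} and on the idea of polynomial solutions of parameter-dependent LMIs, developed for compact parameter sets in \cite{Bliman}. For the second we combine a subspace recursion in the style of \cite{Wonham85} with the diagonal scaling used in the perturbation theory of Jordan blocks \cite{MBO}.

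The paper is arranged as follows. Section 2 collects estimates for the noise and constructs the feedback. Section 3 determines the optimal growth of the moments. Section 4 treats weak noise and generic systems. Section 5 applies the results to the infinite horizon LQ problem.

\section{Fractional noise and frozen systems}
Let $\mathcal F_n=\sigma(\xi_0,\dots,\xi_{n-1})$. A control is any $\R^k$-valued process with $u_n$ measurable with respect to $\mathcal F_n$. System \eqref{state} is called \emph{$p$-stabilizable} if for each $x$ some control makes $\E(|X_n|^p+|u_n|^p)$ decay exponentially. We write $\preceq$ for the order of symmetric matrices, $|x|_P^2=x^TPx$, and $\|\cdot\|$ for the operator norm. The letters $c,L$ denote positive constants which may change from line to line and do not depend on $N$, $t$ or the control.

We first consider the noise. Its spectral density, normalized by $\E\xi_0\xi_n=\frac1{2\pi}\int_{-\pi}^\pi e^{in\omega}f_H(\omega)d\omega$, is \cite[Chapter 2]{Beran}
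\begin{equation}\label{spec}
f_H(\omega)=2\sin(\pi H)\Gamma(2H+1)(1-\cos\omega)\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-2H-1}=|\omega|^{1-2H}\phi_H(\omega).
\end{equation}
The function $\phi_H(\omega)$ is positive and jointly continuous on $(0,1)\times[-\pi,\pi]$, and $\phi_{1/2}=1$. For $H>1/2$ put $b_H=\inf f_H\in(0,1]$. Let $\Sigma_N$ be the covariance matrix of $(\xi_0,\dots,\xi_{N-1})$, and define $\nabla$ on $\R^N$ by $(\nabla z)_0=z_0$ and $(\nabla z)_n=z_n-z_{n-1}$.

If $z\in\R^N$ is centered Gaussian with $\Cov(z)\preceq s^2I$, then $\sum|z_n|$ has mean at most $Ns$ and is an $s\sqrt N$-Lipschitz function of a standard Gaussian vector. Gaussian concentration \cite[Theorem 5.5]{BLM} gives
\begin{equation}\label{conc}
\E\exp\Big(\theta\sum_{n<N}|z_n|\Big)\le\exp\big(N(\theta s+\theta^2s^2/2)\big),\qquad\theta\ge0 .
\end{equation}

\begin{lemma}\label{noise}
(i) For every $H$, $\sup_N\|\nabla\Sigma_N\nabla^T\|<\infty$. If $H\le1/2$, then $\|\Sigma_N\|\le\sup f_H<\infty$. If $H>1/2$, then $b_HI\preceq\Sigma_N\preceq2N^{2H-1}I$.

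(ii) As $H\downarrow1/2$, $b_H\to1$ and $\gamma_H:=\sup_N\|\nabla(\Sigma_N-b_HI)\nabla^T\|\to0$.

(iii) Let $H>1/2$ and $0<b<b_H$. Then $\xi$ has the law of $\sqrt b\,\eta+\zeta$, where $\eta$ is a standard Gaussian white noise and $\zeta$ is an independent centered Gaussian sequence. For all $\theta\ge0$ and $t\in\R$,
\[
\E\exp\Big(-\theta\sum_{n<N}|\zeta_n-t|\Big)\ge\exp\left(-\theta N\sqrt{1-b}-Lt^2N^{2-2H}\right),\qquad L=L(H,b).
\]
\end{lemma}
\begin{proof}
If a stationary sequence $z$ has spectral density $f$, its covariance matrices lie between $(\inf f)I$ and $(\sup f)I$. Its increments have spectral density at most $\omega^2f$. Treating $z_0$ separately, we get
\[
\|\Cov(\nabla z)\|\le2\operatorname{Var}z_0+2\sup_\omega\omega^2f(\omega).
\]
Take $f=f_H$ and $f=f_H-b_H$ and use \eqref{spec}. This gives (i) and (ii), except for the upper bound on $\Sigma_N$ when $H>1/2$. In that case $\Sigma_N$ has nonnegative entries, and its row sums are at most $N^{2H}-(N-1)^{2H}\le2N^{2H-1}$.

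For (iii), let $\zeta$ have spectral density $f_H-b\ge(1-b/b_H)f_H\ge c|\omega|^{1-2H}$. Its variance is $1-b$. Put $\Gamma=\Sigma_N-bI$ and $\mathbf 1=(1,\dots,1)^T$. By Parseval's identity and the Cauchy--Schwarz inequality, for $v\in\R^N$,
\[
(\mathbf 1^Tv)^2\le v^T\Gamma v\cdot\frac1{2\pi}\int_{-\pi}^\pi\frac{\min\{N,\pi/|\omega|\}^2}{f_H(\omega)-b}\,d\omega\le LN^{2-2H}v^T\Gamma v .
\]
Thus $\mathbf 1^T\Gamma^{-1}\mathbf 1\le LN^{2-2H}$, an order of magnitude familiar from \cite{Ad}. After a translation of the Gaussian density, the expectation in (iii) equals
\[
\E\exp\Big(-\theta\sum_{n<N}|\zeta_n|-t\mathbf 1^T\Gamma^{-1}\zeta-\frac{t^2}2\mathbf 1^T\Gamma^{-1}\mathbf 1\Big).
\]
Jensen's inequality completes the proof.
\end{proof}

Next we consider the frozen systems. Put $A_t=A+tC$, $B_t=B+tD$ and
\[
\Psi_t(P;x,u)=|A_tx+B_tu|_P^2+\varepsilon^2|Cx+Du|_P^2 .
\]
Define
\begin{equation}\label{rho}
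\rho_\varepsilon(t)=\inf\left\{\lambda>0:\ \exists P\succ0,\ K\in\R^{k\times d}\text{ with }\Psi_t(P;x,Kx)\le\lambda|x|_P^2\ \ \forall x\right\},
\end{equation}
and $\rho^*_\varepsilon=\sup_{t\in\R}\rho_\varepsilon(t)$. A matrix $P\succeq0$ with $\tr P=1$ is called a \emph{certificate of level $\lambda$ at $t$} if
\[
\Psi_t(P;x,u)\ge\lambda|x|_P^2\qquad\text{for all }x,u .
\]
The next lemma is a standard Collatz--Wielandt argument; compare \cite{JNW}. It shows that $\rho_\varepsilon(t)$ is the optimal growth rate of the frozen system over all adapted controls.

\begin{lemma}\label{cert}
A certificate of level $\lambda\ge0$ at $t$ exists if and only if $\lambda\le\rho_\varepsilon(t)$.
\end{lemma}
\begin{proof}
Define the Riccati map by $x^T\mathcal R(P)x=\min_u\Psi_t(P;x,u)$. It is monotone and positively homogeneous, and the minimum is attained by a linear feedback. It is continuous on $\{P\succ0\}$, because the quadratic part in $u$ is then positive definite on the fixed space $(\ker B\cap\ker D)^\perp$.

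Let $P$ be a certificate of level $\lambda>0$, and suppose $\mathcal R(P')\preceq\lambda'P'$ with $P'\succ0$. If $s>0$ is minimal with $P\preceq sP'$, then $\lambda P\preceq\mathcal R(P)\preceq s\lambda'P'$. Hence $\lambda\le\lambda'$, and so $\lambda\le\rho_\varepsilon(t)$.

Conversely, for $\delta>0$ the map $P\mapsto(\mathcal R(P)+\delta I)/\tr(\mathcal R(P)+\delta I)$ preserves the compact convex set
\[
\{P:\ \tr P=1,\ P\succeq\delta I/(\tr\mathcal R(I)+\delta d)\}.
\]
By Brouwer's theorem, $\mathcal R(P_\delta)+\delta I=\lambda_\delta P_\delta$ for some $P_\delta$ in this set. Here $\rho_\varepsilon(t)\le\lambda_\delta$. Thus $\Psi_t(P_\delta;x,u)+\delta|x|^2\ge\rho_\varepsilon(t)|x|^2_{P_\delta}$ for all $x,u$. Any limit point of $P_\delta$ as $\delta\to0$ is a certificate of level $\rho_\varepsilon(t)$, and hence of every lower level.
\end{proof}

We shall use three facts from real algebraic geometry \cite{BCR,vdD}. Sets defined by polynomial inequalities and real quantifiers are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has, for large $t$, a convergent Puiseux expansion $\sum_{j\le j_0}a_jt^{j/r}$, where $r$ is a positive integer.

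In particular $\rho_\varepsilon$ is semialgebraic. Since $\rho_\varepsilon(t)\le\|A_t\|^2+\varepsilon^2\|C\|^2$, relation \eqref{nu} holds for a rational $\nu\in[0,1]$, and $\nu=0$ exactly when $\rho_\varepsilon^*<\infty$. As a function of $\varepsilon$, $\rho_\varepsilon$ is nondecreasing and $\rho_\varepsilon/\varepsilon^2$ is nonincreasing, so $\nu$ does not depend on $\varepsilon$. Replacing $(C,D,t)$ by $(\varepsilon C,\varepsilon D,t/\varepsilon)$ reduces any fixed intensity to $\varepsilon=1$ and changes neither $\nu$ nor $\rho^*$.

We also need the inequality
\begin{equation}\label{shear}
e^{-|s|}\left(|y|_P^2+|z|_P^2\right)\le|y+sz|_P^2+|z|_P^2\le e^{|s|}\left(|y|_P^2+|z|_P^2\right),\qquad P\succeq0 .
\end{equation}
It holds because the derivative of the middle term in $s$ is bounded in absolute value by that term.

The following lemma is the main tool for our upper bounds.

\begin{lemma}\label{sched}
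Let $\varepsilon=1$ and $\lambda(t)=\lambda_0(1+|t|)^{2\kappa}$, with $\lambda_0>0$ and $\kappa\ge0$ rational. Assume $\sup_t\rho_1(t)/\lambda(t)<1$. Then there are $q>0$ and continuous matrix functions $P(t)\succ0$, $K(t)$ such that, for all $t,s\in\R$ and $x\in\R^d$,
\begin{align}
\Psi_t(P(t);x,K(t)x)&\le\lambda(t)|x|^2_{P(t)},\label{Pa}\\
P(t+s)&\preceq(1+|s|)^qP(t),\label{Pb}\\
I+K(t)^TK(t)&\preceq P(t).\label{Pc}
\end{align}
\end{lemma}
\begin{proof}
Let $\mathcal C(t,\lambda)$ be the open convex cone of pairs $(Y,Z)$, with $Y$ symmetric, such that
\begin{equation}\label{LMI}
\begin{pmatrix}\lambda Y&(A_tY+B_tZ)^T&(CY+DZ)^T\\A_tY+B_tZ&Y&0\\CY+DZ&0&Y\end{pmatrix}\succ0 .
\end{equation}
By a Schur complement, this means that $Y\succ0$ and that $P=Y^{-1}$, $K=ZY^{-1}$ satisfy the inequality in \eqref{rho} strictly for $x\ne0$. Choose $\theta<1$ with $\rho_1(t)<\theta\lambda(t)$ for all $t$, and $h\in(0,1)$ with $\theta e^{(1+2\kappa)h}\le1$. By \eqref{shear},
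\begin{equation}\label{incl}
\emptyset\ne\mathcal C(t',\theta\lambda(t'))\subset\mathcal C(t,\lambda(t))\qquad\text{if }|t-t'|\le h .
\end{equation}

\emph{Step 1: a selection with polynomial tails.} Take a semialgebraic selection of $\mathcal C(t,\theta\lambda(t))$. Along it, the least eigenvalue of the matrix in \eqref{LMI} is positive and semialgebraic, so it exceeds a fixed negative power of $t$ for large $t$. The coefficients of \eqref{LMI} grow polynomially. Hence a sufficiently long truncation of the Puiseux expansion of the selection still lies in the cone for large $t$. Multiplying by a power of $t$ turns this truncation into a polynomial in $t^{1/r}$. We argue in the same way at $-\infty$. On a bounded interval, openness and compactness provide a piecewise constant selection with finitely many pieces.

We obtain $T\ge1$ and $(Y_0(t),Z_0(t))\in\mathcal C(t,\theta\lambda(t))$, $t\in\R$, which is a polynomial in $|t|^{1/r}$ on each of $[T,\infty)$ and $(-\infty,-T]$. The norms of $Y_0$, $Y_0^{-1}$ and $Z_0$ are bounded by a polynomial in $|t|$.

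\emph{Step 2: averaging.} Put
\[
(Y(t),Z(t))=\int_{t-h}^{t+h}(Y_0(s),Z_0(s))\,ds .
\]
This pair lies in $\mathcal C(t,\lambda(t))$, by \eqref{incl} and the linearity of \eqref{LMI}. The norms of $Y$, $Y^{-1}$ and $Z$ are again polynomially bounded. We claim that, for some $J$,
\begin{equation}\label{doubling}
Y_0(t')\preceq L(1+|t'-t|)^JY(t)\qquad\text{for all }t,t'\in\R .
\end{equation}
By the equivalence of norms in finite dimension and an affine change of variable, every polynomial $\varphi$ of degree at most $J$ satisfies
\[
|\varphi(\tau')|\le L_J\Big(1+\frac{|\tau'-\tau|}{|\mathcal I|}\Big)^J\frac1{|\mathcal I|}\int_{\mathcal I}|\varphi|
\]
for every bounded interval $\mathcal I$, $\tau\in\mathcal I$ and $\tau'\in\R$. Suppose $t\ge T+1$ and $t'\ge T$. For $v\in\R^d$, let $\varphi$ be the polynomial with $\varphi(s^{1/r})=v^TY_0(s)v$ for $s\ge T$. Take
\[
\tau=t^{1/r},\qquad\tau'=(t')^{1/r},\qquad\mathcal I=[(t-h)^{1/r},(t+h)^{1/r}].
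\]
Then $|\mathcal I|\ge(h/r)t^{1/r-1}$ and $|\tau'-\tau|\le|t'-t|t^{1/r-1}$. On $\mathcal I$ we have $\varphi\ge0$, and the derivative of the $r$th power varies by a bounded factor. So the mean of $\varphi$ over $\mathcal I$ is at most $Lv^TY(t)v$, which proves \eqref{doubling} in this case. The case $t\le-T-1$, $t'\le-T$ is symmetric. In all other cases $|t|,|t'|\le T+1+|t-t'|$, and \eqref{doubling} follows from the polynomial bounds on $Y_0$ and $Y^{-1}$ after increasing $J$.

\emph{Step 3: conclusion.} Integrating \eqref{doubling} gives $Y(t+s)\preceq L(1+|s|)^JY(t)$. Also $Y'(t)=Y_0(t+h)-Y_0(t-h)$ almost everywhere, so \eqref{doubling} gives $-LY\preceq Y'\preceq LY$ and $Y(t+s)\preceq e^{L|s|}Y(t)$. Using the first bound for $|s|\ge1$ and the second for $|s|\le1$, we find $q_1$ with $Y(t+s)\preceq(1+|s|)^{q_1}Y(t)$ for all $t,s$. Thus $Y^{-1}$ and $K=ZY^{-1}$ satisfy \eqref{Pa} and \eqref{Pb}. Finally, $P(t)=L(1+|t|)^{q_2}Y(t)^{-1}$ also satisfies \eqref{Pc} when $L$ and $q_2$ are large. We take $q=q_1+q_2$.
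\end{proof}

With these matrices and a parameter $a\in(0,1]$, we use the feedback
\begin{equation}\label{fb}
u_n=K(t_n)X_n,\qquad e_n=\xi_n-t_n,\qquad t_{n+1}=t_n+ae_n,\qquad t_0=0 .
\end{equation}
The gain is scheduled on an exponentially weighted average of the past noise, so the controller needs one real number of memory. Put
\[
U_n=|X_n|^2_{P(t_n)},\qquad y_n=A_{t_n}X_n+B_{t_n}u_n,\qquad z_n=CX_n+Du_n .
\]
Then $X_{n+1}=y_n+e_nz_n$ and $|X_n|^2+|u_n|^2\le U_n$. By \eqref{Pa} and \eqref{Pb},
\begin{equation}\label{step}
U_{n+1}\le(1+a|e_n|)^q|y_n+e_nz_n|^2_{P(t_n)},\qquad|y_n|^2_{P(t_n)}+|z_n|^2_{P(t_n)}\le\lambda(t_n)U_n .
\end{equation}
For $a=1$ we have $t_{n+1}=\xi_n$ and $e=\nabla\xi$, and therefore
\begin{equation}\label{path}
U_N\le U_0\exp\Big((q+2)\sum_{n<N}|(\nabla\xi)_n|\Big)\prod_{n<N}\lambda(t_n).
\end{equation}
These inequalities hold for every real sequence in place of $\xi$.

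\section{The optimal growth of moments}
Throughout this section $H>1/2$. We first show that a certificate for any one frozen system bounds the moments of \eqref{state} from below.

\begin{lemma}\label{lower}
Let $0<b<b_H$ and $p>0$. Put $c_p=1$ if $p\ge2$ and $c_p=1/3$ if $p<2$. If $P$ is a certificate of level $\lambda\ge0$ at $t$, then every control satisfies
\[
\E|X_N|^p\ge|x|_P^p\,c_p^N\left(\lambda be^{-\sqrt{1-b}}\right)^{pN/2}\exp\left(-Lt^2N^{2-2H}\right),\qquad L=L(H,b,\varepsilon).
\]
\end{lemma}
\begin{proof}
We may take $\varepsilon=1$. Since a control is a measurable function of the noise, we may also assume $\xi=\sqrt b\,\eta+\zeta$ as in Lemma \ref{noise}(iii). Let $\mathcal G_n\supset\mathcal F_n$ be generated by the whole sequence $\zeta$ and by $\eta_0,\dots,\eta_{n-1}$. The vectors $y=A_tX_n+B_tu_n$ and $z=CX_n+Du_n$ are $\mathcal G_n$-measurable, and
\[
X_{n+1}=y+(\zeta_n-t)z+\sqrt b\,\eta_nz .
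\]
By \eqref{shear} and $b<1$,
\[
\E\left[|X_{n+1}|_P^2\mid\mathcal G_n\right]=|y+(\zeta_n-t)z|_P^2+b|z|_P^2\ge\lambda be^{-|\zeta_n-t|}|X_n|_P^2 .
\]
Given $\mathcal G_n$, the vector $X_{n+1}$ is Gaussian. If $W$ is the squared Euclidean norm of a Gaussian vector, centered or not, then $\E W^2\le3(\E W)^2$. For $\theta=p/2<1$, H\"older's inequality gives
\[
\E W^\theta\ge(\E W)^{2-\theta}(\E W^2)^{\theta-1}\ge\tfrac13(\E W)^\theta .
\]
For $p\ge2$ we use Jensen's inequality. In both cases
\[
\E\left[|X_{n+1}|_P^p\mid\mathcal G_n\right]\ge c_p(\lambda b)^{p/2}e^{-\frac p2|\zeta_n-t|}|X_n|_P^p .
\]
The coefficients on the right are $\mathcal G_0$-measurable, so iteration yields
\[
\E\left[|X_N|_P^p\mid\mathcal G_0\right]\ge|x|_P^p\,c_p^N(\lambda b)^{pN/2}\exp\Big(-\frac p2\sum_{n<N}|\zeta_n-t|\Big).
\]
All variables are nonnegative, so no integrability of the control is needed. We conclude by Lemma \ref{noise}(iii) and $P\preceq I$.
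\end{proof}

\begin{theorem}\label{growth}
Let $H>1/2$ and $\varepsilon,p>0$, let $(A,B,C,D)$ be arbitrary, and let $\nu$ be given by \eqref{nu}.

(i) There is a feedback of the form \eqref{fb}, independent of $H$ and $p$, such that
\[
\E\left(|X_N|^p+|u_N|^p\right)\le L^N(N!)^{p\nu(H-1/2)}|x|^p,\qquad N\ge1 .
\]

(ii) If $\nu>0$, there is a proper subspace $\mathcal N\subset\R^d$, independent of $H$ and $p$, such that for each $x\notin\mathcal N$,
\begin{equation}\label{law}
\log V_N^p(x)=p\nu\left(H-\tfrac12\right)N\log N+O(N),\qquad N\to\infty .
\end{equation}
\end{theorem}
\begin{proof}
Take $\varepsilon=1$. For (i), apply Lemma \ref{sched} with $\kappa=\nu$ and $\lambda_0$ large, and use \eqref{fb} with $a=1$. Put $M=\sqrt2N^{H-1/2}$. Since $1+|\xi_n|\le Me^{|\xi_n|/M}$, inequality \eqref{path} gives
\[
U_N^{p/2}\le|x|^pL^NM^{p\nu N}\exp\Big(p\nu\sum_{n<N}\frac{|\xi_n|}M\Big)\exp\Big(\frac{p(q+2)}2\sum_{n<N}|(\nabla\xi)_n|\Big).
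\]
By Lemma \ref{noise}(i), the covariance matrices of $\xi/M$ and $\nabla\xi$ are bounded uniformly in $N$. The Cauchy--Schwarz inequality and \eqref{conc} give $\E U_N^{p/2}\le|x|^pL^NM^{p\nu N}$. As $N^N\le e^NN!$, this proves (i) and the upper bound in \eqref{law}.

For the lower bound, we may replace $(C,D,\xi)$ by $(-C,-D,-\xi)$ and so assume $\rho_1(t)\ge ct^{2\nu}$ for large $t>0$. By Lemma \ref{cert}, there is a semialgebraic family $P_t$ of certificates of level $\rho_1(t)$. Let
\[
\mathcal N=\{x:\ P_tx=0\text{ for all sufficiently large }t\}.
\]
This subspace is proper because $\tr P_t=1$. For $x\notin\mathcal N$, the semialgebraic function $|x|_{P_t}$ is not eventually zero, so it is at least $t^{-r}$ for some $r$ and all large $t$. Apply Lemma \ref{lower} with $b=b_H/2$ and $t=N^{H-1/2}$. Then $t^2N^{2-2H}=N$, and
\[
V_N^p(x)\ge t^{-rp}c^Nt^{p\nu N}
\]
for large $N$. This is the lower bound in \eqref{law}.
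\end{proof}

\section{Weak noise and the half-actuation threshold}
We begin with sufficient conditions for stabilizability.

\begin{theorem}\label{weak}
Let $H\in(0,1)$ and $p>0$. Assume either (a) $\rho^*_\sigma<1$ for some $\sigma>0$, or (b) $H\le1/2$ and $(A,B)$ is stabilizable. Then \eqref{state} is $p$-stabilizable for all sufficiently small $\varepsilon$.
\end{theorem}
\begin{proof}
In case (a), rescale $(C,D)$ so that $\sigma=1$. Apply Lemma \ref{sched} with a constant $\lambda\in(\rho_1^*,1)$, and use \eqref{fb} with $a=1$ and the driving sequence $\varepsilon\xi$. By \eqref{path}, \eqref{conc} and Lemma \ref{noise}(i),
\[
\E U_N^{p/2}\le U_0^{p/2}\lambda^{pN/2}e^{LN(\varepsilon+\varepsilon^2)},
\]
where $L$ does not depend on $\varepsilon$. This decays exponentially for small $\varepsilon$.

In case (b), choose $K$ and $P\succ0$ such that $A+BK$ is a strict contraction for $|\cdot|_P$. The feedback $u_n=KX_n$ gives
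\begin{equation}\label{const}
|X_{n+1}|_P\le\theta e^{L\varepsilon|\xi_n|}|X_n|_P
\end{equation}
for some $\theta\in(0,1)$. Since $\Sigma_N$ is uniformly bounded, \eqref{conc} applies again.
\end{proof}

We now compute $\nu$ for generic systems. Let $1\le k<d$ and $g=\gcd(d,k)$, and let $\Pi:\R^{d+k}\to\R^d$ be the projection $\Pi(x,u)=x$. In the next two lemmas, all indices of subspaces are multiples of $g$. A pair of linear maps $F,G:\R^{d+k}\to\R^d$ is called \emph{regular} if there are subspaces $E_i\subset\R^d$, with $E_i=0$ for $i\le0$ and $E_i=\R^d$ for $i\ge d$, such that the spaces
\[
W_i=G^{-1}(E_{i-k})\cap F^{-1}(E_{i+d-k})
\]
satisfy
\begin{equation}\label{reg}
\Pi W_i=E_i,\qquad\dim W_i=\dim E_i=i,\qquad0\le i\le d .
\end{equation}

\begin{lemma}\label{flag}
The regular pairs form a Zariski open set, which contains a pair of the form $F=[C\ 0]$, $G=[C\ B]$. On this set the spaces $E_i$ and $W_i$ are unique, increase with $i$, and depend continuously on $(F,G)$.
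\end{lemma}
\begin{proof}
The definition gives
\begin{equation}\label{two}
W_i=\ker G\cap F^{-1}(E_{i+d-k})\quad(0\le i\le k),\qquad W_i=G^{-1}(E_{i-k})\quad(i\ge k).
\end{equation}
So for $0<i<d$, the space $E_i=\Pi W_i$ is determined by $E_j$, where $j\in[0,d)$ and $j\equiv i-k\pmod d$. Starting from $0$ and repeatedly adding $k$ modulo $d$, we visit each of $g,2g,\dots,d-g$ once before returning to $0$. Hence all $E_i$ are determined successively from $E_0=0$.

At each step, $W_i$ is the kernel of a linear map from $\R^{d+k}$ to $\R^d\oplus(\R^d/E_{i+d-k})$ or to $\R^d/E_{i-k}$. In both cases the target has dimension $d+k-i$. The dimension conditions in \eqref{reg} say that this map is onto and that $\Pi$ is injective on its kernel. These are maximal rank conditions. By induction over the steps, they define a Zariski open set, on which the orthogonal projections onto $W_i$ and $E_i$ are rational functions of $(F,G)$ without poles. The remaining conditions, for $i=0$ and $i=d$, are of the same kind. The condition for $i=k$ makes $G$ onto, so $W_i$ is also continuous for $i>d$.

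To prove monotonicity, suppose $E_j\subset E_{j+g}$ with $0\le j<d$, and let $i\in[0,d)$ be congruent to $j+k$. If $j+k<d$, then $i$ and $i+g$ both lie in $[k,d]$. Otherwise both lie in $[0,k]$. In either case the same formula in \eqref{two} applies to both indices and gives $E_i\subset E_{i+g}$. Since $E_0\subset E_g$, all the inclusions follow. Then the $W_i$ increase as well, from $W_0=0$ to $W_{d+k}=\R^{d+k}$.

Finally, let $v_1,\dots,v_d$ be the standard basis. Put $Cv_j=v_{j-k}$, with indices modulo $d$, and $Bu=\sum_{j=1}^ku_jv_{d-k+j}$. For $F=[C\ 0]$ and $G=[C\ B]$,
\[
G(x,u)=\sum_{j>k}x_jv_{j-k}+\sum_{j\le k}(x_j+u_j)v_{d-k+j}.
\]
With $E_i=\operatorname{span}(v_1,\dots,v_i)$, formula \eqref{two} gives
\[
W_i=\{(x,u):\ x\in E_i,\ u_j=-x_j\text{ for }j\le k\},\qquad0\le i\le d .
\]
So this pair is regular.
\end{proof}

These flags produce one norm which gives both the upper and the lower estimate of the Riccati map.

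\begin{lemma}\label{scale}
Let $(F,G)$ be regular. There are $c,L>0$ with the following property. For every $G'$ sufficiently close to $G$ and every sufficiently small $h>0$, there is an invertible matrix $S$ with $\|S\|\|S^{-1}\|\le1/h$ such that
\[
ch^{2k/d}|Sx|^2\le\min_{\Pi w=x}\left(|SG'w|^2+h^2|SFw|^2\right)\le Lh^{2k/d}|Sx|^2,\qquad x\in\R^d .
\]
\end{lemma}
\begin{proof}
The pair $(F,G')$ is regular. For its flags, let $O_i$ and $\tilde O_i$ be the orthogonal projections onto $E_i\cap E_{i-g}^\perp$ and $W_i\cap W_{i-g}^\perp$. Put
\[
\delta=h^{1/d},\qquad S=\sum_i\delta^{-i}O_i,\qquad\tilde S=\sum_i\delta^{-i}\tilde O_i .
\]
Then $\|S\|\|S^{-1}\|=\delta^{g-d}\le1/h$. From $G'W_i\subset E_{i-k}$, $FW_i\subset E_{i+d-k}$ and $\Pi W_i\subset E_i$, we get
\begin{align*}
\delta^{-k}SG'\tilde S^{-1}&=\sum_{j\le i-k}\delta^{i-k-j}O_jG'\tilde O_i,\\
\delta^{-k}hSF\tilde S^{-1}&=\sum_{j\le i+d-k}\delta^{i+d-k-j}O_jF\tilde O_i,\\
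S\Pi\tilde S^{-1}&=\sum_{j\le i}\delta^{i-j}O_j\Pi\tilde O_i .
\end{align*}
As $(G',h)\to(G,0)$, these three maps converge to
\[
\hat G=\sum_iO_{i-k}G\tilde O_i,\qquad\hat F=\sum_iO_{i+d-k}F\tilde O_i,\qquad\hat\Pi=\sum_iO_i\Pi\tilde O_i,
\]
where the projections are now those of $(F,G)$.

The map $\hat\Pi$ is onto, by \eqref{reg}. The map $w\mapsto(\hat Gw,\hat Fw)$ is injective. Indeed, suppose it vanishes at $w$, and put $w_i=\tilde O_iw$. The ranges of the $O_j$ are mutually orthogonal, so $O_{i-k}Gw_i=0$ and $O_{i+d-k}Fw_i=0$. Thus $Gw_i\in E_{i-g-k}$ and $Fw_i\in E_{i-g+d-k}$. This means $w_i\in W_{i-g}$, and so $w_i=0$.

Both properties persist under small perturbations, with uniform bounds on the relevant singular values. Hence, uniformly for $(G',h)$ near $(G,0)$,
\[
|SG'w|^2+h^2|SFw|^2\asymp\delta^{2k}|\tilde Sw|^2,\qquad\min_{\Pi w=x}|\tilde Sw|\asymp|Sx| .
\]
The lemma follows.
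\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{half}
Fix $d,k\ge1$. For all $(A,B,C,D)$ outside a proper algebraic subset,
\[
\nu=\max\{0,\,1-2k/d\},
\]
and the following statements hold for every $p>0$.

(i) If $H>1/2$ and $d>2k$, then for every $\varepsilon>0$ and every $x\ne0$,
\[
\log V_N^p(x)=p\Big(H-\frac12\Big)\Big(1-\frac{2k}d\Big)N\log N+O(N),\qquad N\to\infty .
\]

(ii) If $d\le2k$ and $k\ge2$, or if $H\le1/2$, the system is $p$-stabilizable for all sufficiently small $\varepsilon$.

In particular, for $H>1/2$ and $k\ge2$, a generic system is $p$-stabilizable for small $\varepsilon$ if and only if $d\le2k$.
\end{theorem}
\begin{proof}
First let $k<d$. By Lemma \ref{flag}, the pair $F=[A\ B]$, $G=[C\ D]$ is generically regular. Put $G'=G+F/t$, $h=\varepsilon/t^2$ and $w=(x,u)$. Then $A_tx+B_tu=tG'w$ and $Cx+Du=G'w-Fw/t$. There is $T\ge1$ such that Lemma \ref{scale} applies whenever $|t|\ge T$ and $0<\varepsilon\le|t|$. With the resulting matrix $S$,
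\[
t^{-2}\Psi_t(S^TS;x,u)=|SG'w|^2+\Big|hSFw-\frac\varepsilon tSG'w\Big|^2 .
\]
By \eqref{shear}, the right side is within a factor $e$ of $|SG'w|^2+h^2|SFw|^2$. Therefore
\[
\min_u\Psi_t(S^TS;x,u)\asymp t^2h^{2k/d}|Sx|^2 .
\]
Definition \eqref{rho} and Lemma \ref{cert} now give
\begin{equation}\label{asym}
\rho_\varepsilon(t)\asymp\varepsilon^{2k/d}|t|^{2-4k/d},\qquad\text{uniformly for }|t|\ge T,\ 0<\varepsilon\le|t| .
\end{equation}

Now let $k\ge d$. Generically $D$ is onto, and then $D+B/t$ has a uniformly bounded right inverse for $|t|\ge T$, with $T$ large. So a uniformly bounded gain $K$ achieves $A_t+B_tK=0$, and then $C+DK=-(A+BK)/t$. Taking $P=I$, we get
\begin{equation}\label{full}
\rho_\varepsilon(t)\le L\varepsilon^2/t^2,\qquad|t|\ge T,
\end{equation}
with $L$ independent of $\varepsilon$. The formula for $\nu$ follows from \eqref{asym} and \eqref{full}.

For (i), note that $P=S^TS/\tr(S^TS)$ is a certificate of level $ct^{2\nu}$ for large $t$, and that $P\succeq(h^2/d)I$. So for every $x\ne0$, $|x|_P$ is bounded below by a negative power of $t$. The proof of Theorem \ref{growth}(ii) thus applies with $\mathcal N=\{0\}$.

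For (ii) with $H\le1/2$, a generic pair $(A,B)$ is controllable, and Theorem \ref{weak}(b) applies. Suppose now $d\le2k$ and $k\ge2$. We claim that generically $(A_t,B_t)$ is controllable for every $t$. By the Hautus test, failure requires $t,z\in\mathbb C$ and $[v]\in\mathbb{CP}^{d-1}$ with
\[
v^T(A+tC-zI)=0,\qquad v^T(B+tD)=0 .
\]
For fixed $(t,z,[v])$ these are $d+k$ independent affine conditions on $(A,B,C,D)$, while $(t,z,[v])$ ranges over a variety of dimension $d+1$. The exceptional complex coefficients therefore form a constructible set of codimension at least $k-1\ge1$. Its real points lie in a proper real algebraic set, which proves the claim.

For each $t\in[-T,T]$, choose $K$ with $A_t+B_tK$ nilpotent, and $P\succ0$ with
\[
(A_t+B_tK)^TP(A_t+B_tK)\prec\tfrac12P .
\]
The same $P$ and $K$ give $\rho_\sigma(t')\le1/2$ for $t'$ near $t$ and small $\sigma$. By compactness, $\rho_\sigma\le1/2$ on $[-T,T]$ for small $\sigma$. Since $d\le2k$, \eqref{asym} and \eqref{full} give the same bound for $|t|\ge T$. Hence $\rho_\sigma^*\le1/2$ for small $\sigma$, and Theorem \ref{weak}(a) applies.
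\end{proof}

The threshold changes when the noise multiplies only the state.

\begin{corollary}\label{stateonly}
Let $D=0$ and $k<d$. For generic $(B,C)$ and every $A$, we have $\nu=1-k/d$. If $H>1/2$, then \eqref{law} holds for all $\varepsilon,p>0$ and $x\ne0$.
\end{corollary}
\begin{proof}
By Lemma \ref{flag}, the pair $F=[C\ 0]$, $G=[C\ B]$ is regular for generic $(B,C)$. Put $G'=[C+A/t\ \ B]$, $w=(x,u/t)$ and $h=\varepsilon/|t|$. Then
\[
\Psi_t(S^TS;x,u)=t^2\left(|SG'w|^2+h^2|SFw|^2\right).
\]
Lemma \ref{scale} gives $\rho_\varepsilon(t)\asymp|t|^{2-2k/d}$ for large $|t|$, and we conclude as in Theorem \ref{half}(i).
\end{proof}

\begin{remark}
The exponent can be seen directly in the following system with $k=1$ and $d\ge3$:
\[
X^{j}_{n+1}=(1+\xi_n)X_n^{j+1}\quad(j<d),\qquad X^d_{n+1}=(1+\xi_n)X_n^1+\xi_nu_n .
\]
If the noise stays near a large level $t$, the choice $u_n=-(1+1/t)X^1_n$ leaves $X^d_{n+1}=(1-\xi_n/t)X^1_n$. One cycle of $d$ steps then multiplies the state by a factor of order $t^{d-1}t^{-1}=t^{d(1-2/d)}$.
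\end{remark}

\begin{remark}
The divergence in Theorem \ref{half}(i) is caused by rare events. If $(A,B)$ is stabilizable and $\varepsilon$ is small, then \eqref{const} and the ergodic theorem show that a constant gain gives $X_n\to0$ almost surely, for every $H$.
\end{remark}

\section{Application to linear quadratic control}
Let $Q,R\succ0$ and $\beta>0$, and consider system \eqref{state} with the cost
\[
J_\beta(x,u)=\E\sum_{n=0}^\infty\beta^n\left(X_n^TQX_n+u_n^TRu_n\right).
\]
The pairs $(X,u)$ of finite cost which solve \eqref{state} form a closed affine subset of a Hilbert space with squared norm $J_\beta$. So a unique optimal control exists whenever this set is nonempty. Define
\[
\Lambda_H=\inf\Big\{1/\beta:\ \inf_uJ_\beta(x,u)<\infty\text{ for all }x\Big\},\qquad\inf\emptyset=\infty .
\]
This is the optimal mean-square growth rate of $(X_n,u_n)$, and it does not depend on $Q$ or $R$. By linearity, the system is $2$-stabilizable if and only if $\Lambda_H<1$. Definition \eqref{rho} and Lemma \ref{cert} give $\Lambda_{1/2}=\rho_\varepsilon(0)$, the classical uncertainty threshold.

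\begin{theorem}\label{LQ}
Let $(A,B,C,D)$ and $\varepsilon>0$ be arbitrary.

(i) For $H>1/2$, $\Lambda_H<\infty$ if and only if $\rho^*_\varepsilon<\infty$, that is, if and only if $\nu=0$. Moreover,
\begin{equation}\label{univ}
\Lambda_H\ge b_He^{-\sqrt{1-b_H}}\,\rho^*_\varepsilon .
\end{equation}

(ii) $\displaystyle\lim_{H\downarrow1/2}\Lambda_H=\sup_{t\in\R}\rho_\varepsilon(t)$.

(iii) $\displaystyle\limsup_{H\uparrow1/2}\Lambda_H\le\inf_{t\in\R}e^{t^2/(2\varepsilon^2)}\rho_\varepsilon(t)\le\Lambda_{1/2}$.
\end{theorem}
\begin{proof}
Take $\varepsilon=1$. Fix $t$, a certificate $P$ of level $\rho_1(t)$, and $x$ with $|x|_P>0$. For $H>1/2$ we have $N^{2-2H}=o(N)$, so Lemma \ref{lower} gives, for every control,
\[
\liminf_{N\to\infty}\left(\E|X_N|^2\right)^{1/N}\ge be^{-\sqrt{1-b}}\rho_1(t).
\]
Letting $b\uparrow b_H$ and taking the supremum over $t$, we obtain \eqref{univ}. Together with Theorem \ref{growth}(i), this proves (i).

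For the other parts we use the following comparison, which is read off from the formula for the Gaussian density:
\begin{equation}\label{dens}
0\prec\Gamma\preceq vI,\quad\det\Gamma\ge s^N\quad\Longrightarrow\quad N(0,\Gamma)\le(v/s)^{N/2}N(0,vI)\ \text{ as measures on }\R^N .
\end{equation}

The lower bound in (ii) follows from \eqref{univ} and $b_H\to1$. For the upper bound we may assume $\rho_1^*<\infty$. Apply Lemma \ref{sched} with a constant $\lambda>\rho^*_1$, and use \eqref{fb} with $a\in(0,1)$. The exponent $q$ depends on neither $a$ nor $H$. Let $\mathcal S=I-\nabla$ be the shift on $\R^N$. Since $e_{n+1}=(1-a)e_n+\xi_{n+1}-\xi_n$ and $e_0=\xi_0$,
\[
e=\Phi\nabla\xi,\qquad\Phi=(I-(1-a)\mathcal S)^{-1}.
\]
The matrices $\Phi$ and $\Phi\nabla$ are lower triangular Toeplitz matrices with unit diagonal, and
\[
\|\Phi\|\le\frac1a,\qquad\|\Phi\nabla\|\le\max_{|z|=1}\frac{|1-z|}{|1-(1-a)z|}=\frac2{2-a}.
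\]
Writing $\Sigma_N=b_HI+(\Sigma_N-b_HI)$, we obtain
\[
\Cov(e)\preceq vI,\quad v:=\frac4{(2-a)^2}+\frac{\gamma_H}{a^2},\qquad\det\Cov(e)=\det\Sigma_N\ge b_H^N .
\]
The variables $t_n,y_n,z_n,U_n$ are functions of $e_0,\dots,e_{n-1}$. Let $\tilde\E$ denote expectation when the $e_n$ are independent with law $N(0,v)$. Under this law the cross term in \eqref{step} has conditional mean zero, by symmetry. Hence $\tilde\E U_{n+1}\le\mu(a,v)\lambda\tilde\E U_n$, where
\[
\mu(a,v)=\max\left\{\tilde\E(1+a|e_0|)^q,\ \tilde\E\left[e_0^2(1+a|e_0|)^q\right]\right\}.
\]
By \eqref{dens}, $\E U_N\le\big((v/b_H)^{1/2}\mu(a,v)\lambda\big)^NU_0$, and so
\[
\Lambda_H\le(v/b_H)^{1/2}\mu(a,v)\lambda .
\]
Let $H\downarrow1/2$, using Lemma \ref{noise}(ii), then $a\downarrow0$, and finally $\lambda\downarrow\rho_1^*$. This proves (ii).

For (iii), let $H<1/2$, $v=\sup f_H\ge1$ and $s=\exp\big(\frac1{2\pi}\int_{-\pi}^\pi\log f_H\big)$. By \eqref{spec}, $v,s\to1$ as $H\uparrow1/2$. By Kolmogorov's formula \cite[Section 5.8]{BD}, $s$ is the variance of the one-step prediction error given the infinite past. Hence $\det\Sigma_N\ge s^N$. Fix $t$ and $\lambda>\rho_1(t)$, take $P,K$ as in \eqref{rho}, and use $u_n=KX_n$. Recall that $B^H(N)=\sum_{n<N}\xi_n$. Under $N(0,vI)$, the weight $e^{tB^H(N)/v}$ has mass $e^{Nt^2/(2v)}$ and shifts each mean to $t$. So \eqref{dens} gives
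\[
\E\left[|X_N|_P^2e^{tB^H(N)/v}\right]\le\theta^N|x|_P^2,\qquad\theta=(v/s)^{1/2}e^{t^2/2}v\lambda .
\]
Also $|X_{n+1}|\le Le^{|\xi_n|}|X_n|$, so $\E|X_N|_P^4\le L^{2N}|x|_P^4$ by \eqref{conc}. Let $\delta>0$, and split according to whether $|B^H(N)|\le\delta N$. Since $B^H(N)$ has variance $N^{2H}$, the Cauchy--Schwarz inequality gives
\[
\E|X_N|_P^2\le\left(e^{|t|\delta N}\theta^N+2L^Ne^{-\delta^2N^{2-2H}/4}\right)|x|_P^2 .
\]
The second term decays faster than any exponential, because $2-2H>1$. As $\delta$ is arbitrary, $\Lambda_H\le\theta$. Letting $H\uparrow1/2$ and $\lambda\downarrow\rho_1(t)$ proves (iii).
\end{proof}

\begin{corollary}
If $\rho_\varepsilon^*<1$, system \eqref{state} is $2$-stabilizable for all $H$ in a neighborhood of $1/2$. If $\rho_\varepsilon^*>1$, there is $H_0>1/2$ such that it is not $2$-stabilizable for any $H\in(1/2,H_0)$.
\end{corollary}

\begin{remark}
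Let $d=k=1$ and $D\ne0$. Minimizing over $K$ gives
\[
\rho_\varepsilon(t)=\frac{\varepsilon^2(AD-BC)^2}{(B+tD)^2+\varepsilon^2D^2},
\]
and therefore
\[
\Lambda_{1/2}=\frac{\varepsilon^2(AD-BC)^2}{B^2+\varepsilon^2D^2},\qquad\lim_{H\downarrow1/2}\Lambda_H=\Big(A-\frac{BC}D\Big)^2 .
\]
The first number is the threshold of \cite{AKG}. The second does not depend on the noise intensity. For example, the system $X_{n+1}=AX_n+(B+\varepsilon\xi_n)u_n$ with $|A|>1$ is not $2$-stabilizable for any $B$ and any $\varepsilon>0$ once $H>1/2$ is close enough to $1/2$, by \eqref{univ}. Inequality \eqref{univ} also shows that the assumption $k\ge2$ in Theorem \ref{half}(ii) cannot be dropped.
\end{remark}

\end{document}
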